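# Adversarial cycles: Why signed gradient attacks end in period two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative fast gradient sign method (IFGSM) approximates an $\infty$-curve of maximal slope when its step size tends to zero. We ask what it does when the step size is fixed and the number of steps tends to infinity. We show that for smooth losses it typically ends in a cycle of period at most two, without any convexity. For networks with a random first layer and a nonvanishing gradient, this holds simultaneously for all starting points on the pixel grid, with probability tending to one as the input dimension $d$ grows. The admissible step size does not depend on $d$. In fixed dimension it holds for almost every first layer and all small step sizes. We also classify the losses for which period two survives all step sizes and all quadratic perturbations. In contrast, an arbitrarily small cubic perturbation of $\frac12|x|^2$ can produce period $2^{d/2}$. The positive results rest on an exact energy identity for the semi-implicit minimizing movement scheme.

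## 1 Introduction

An adversarial attack on an input $\bar x\in\mathbb R^d$ tries to minimize an energy $E$, the negative loss of a classifier, over the box $K=\{x:\|x-\bar x\|_\infty\le\varepsilon\}$. The standard method [7] iterates the map

$$T(x)=\operatorname{Clip}_K\big(x-\tau\operatorname{sign}\nabla E(x)\big).\tag{IFGSM}$$

Weigand, Roith and Burger [11] showed that $T$, including the clipping, is a step of a semi-implicit minimizing movement scheme. They deduced that on bounded time intervals the iterates converge, along a subsequence $\tau\to0$, to an $\infty$-curve of maximal slope.

Such a curve can stop on reaching a minimizer. The iteration usually cannot, because its steps do not shrink with the gradient. Since it visits only finitely many points, it enters a cycle, which the limit $\tau\to0$ does not describe. This leads to our question: *which cycles can an attack end in?*

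Doldo et al. [3] report that attacks often run into short cycles in practice, and they use cycle detection as a stopping rule. Recent analyses of sign descent and of its analogues in other norms [8, 10] concern convergence to minimizers and its failure. Arora, Li and Panigrahi [2] show that Euclidean normalized gradient descent on a positive definite quadratic typically approaches a two-cycle.

The closest theorems come from the theory of automata networks. Goles and Olivos [6] proved that symmetric threshold networks have period at most two. Up to the treatment of ties, these networks are (IFGSM) with quadratic $E$ and $\tau\ge2\varepsilon$. Odlyzko and Randall [9] proved the same bound for a graph transformation which, again up to ties, is sign descent on the Dirichlet energy. Lyapunov functions depending on two consecutive states were given in [4, 5], and our energy identity extends that idea.

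These results concern quadratic energies, and their conclusion is destroyed by arbitrarily small cubic terms (Example 5.1). Our main task is to show that it nevertheless holds for typical smooth losses.

### 1.1 Setup

We use the convention $\operatorname{sign}0=0$ and write $|\cdot|$ for the Euclidean norm. A *quadratic* is a polynomial of degree at most two, not necessarily convex.

An *orbit* is a sequence $x^{k+1}=T(x^k)$ with arbitrary $x^0\in K$. Since

$$x_i^k\in\{x_i^0,\ \bar x_i-\varepsilon,\ \bar x_i+\varepsilon\}+\tau\mathbb Z,\tag{1.1}$$

every orbit is eventually periodic. A *cycle* is a periodic orbit, and *period* means minimal period. If $\tau=\varepsilon/n$ with $n\in\mathbb N$, as is common in practice, then $T$ preserves the *grid* $\Gamma=K\cap(\bar x+\tau\mathbb Z^d)$.

We say that coordinate $i$ has a *passage* at time $k$ if $x_i^{k+1}\ne x_i^{k-1}$. If no coordinate has a passage at some time, the orbit has reached a cycle of period at most two.

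### 1.2 Main results

Our first two results concern energies $E(x)=f(Wx+b)$. Here $(W,b)$ is the first layer of a network, and $f:\mathbb R^m\to\mathbb R$ comprises the remaining layers and the loss. The main result is Theorem 3.2, which we summarize as follows.

**Period two in high dimensions:** *Let $f$ be $C^3$ and without critical points on the relevant ball, and let $(W,b)$ be random as in Assumption 3.1. For every budget $\varepsilon$ and every $\alpha\in(0,1)$ there is $\tau_0>0$, independent of $d$, with the following property. For fixed $\tau=\varepsilon/n\le\tau_0$, with probability $1-O(d^{-\alpha})$, every orbit in $\Gamma$ reaches a cycle of period at most two within $O(d^3)$ steps.*

For small budgets one can take $\alpha=1$ and any $n$. Theorem 4.2 and Proposition 4.3 give the counterpart in fixed dimension.

**Period two for small steps:** *For every $f\in C^2(\mathbb R^m)$ and almost every $(W,b)$, the following holds. If $E$ has no critical point in $K$, then for all small $\tau$ every orbit reaches a cycle of period at most two within $O(1/\tau)$ steps.*

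Theorem 5.2 determines when neither randomness nor smallness is needed.

**Classification:** *Let $E\in C^4(\mathbb R^d)$. All grid cycles of all quadratic perturbations of $E$ have period at most two if and only if $E$ is a quadratic plus a sum of functions of single coordinates. Without clipping and ties, the corresponding class consists of all sums of functions of $x_i$, of $x_i+x_j$ and of $x_i-x_j$.*

### 1.3 Outline

Section 2 derives the energy identity and treats quadratics. Sections 3 and 4 prove the two results on typical losses. Section 5 constructs longer cycles and proves the classification.

## 2 An energy identity in Banach spaces

### 2.1 The semi-implicit scheme

Let $E$ be a $C^1$ function on a Banach space, and let $E^{\mathrm c}$ be proper, convex and lower semicontinuous. As in [11, Section 3.3], put

$$E^{\mathrm{sl}}(x;z)=E(z)+\langle DE(z),x-z\rangle+E^{\mathrm c}(x),\qquad E^{\mathrm{sl}}_\tau(z)=\inf_{\|x-z\|\le\tau}E^{\mathrm{sl}}(x;z).$$

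A sequence with $E^{\mathrm c}(x^0)<\infty$ follows the semi-implicit scheme if $x^{k+1}$ attains $E^{\mathrm{sl}}_\tau(x^k)$ for every $k$. The previous iterate is a competitor in this minimization, so

$$D_k:=E^{\mathrm{sl}}(x^{k-1};x^k)-E^{\mathrm{sl}}(x^{k+1};x^k)\ge0.$$

We define a modified energy $V$ and the error $R$ of the trapezoidal rule by

$$V=\tfrac12\big(E+E^{\mathrm c}+E_\tau^{\mathrm{sl}}\big),\qquad R(x,y)=E(y)-E(x)-\tfrac12\langle DE(x)+DE(y),y-x\rangle.$$

**Lemma 2.1 (Energy identity).** *For every $\tau>0$ and $k\ge1$,*

$$V(x^k)-V(x^{k-1})=-\tfrac12D_k+R(x^{k-1},x^k).\tag{2.1}$$

*Proof.* With $c=E^{\mathrm c}(x^{k-1})+E^{\mathrm c}(x^k)$, the definitions give

$$\begin{aligned}2V(x^{k})&=2E(x^k)+\langle DE(x^k),x^{k-1}-x^k\rangle+c-D_k,\\2V(x^{k-1})&=2E(x^{k-1})+\langle DE(x^{k-1}),x^k-x^{k-1}\rangle+c.\end{aligned}$$

Subtracting the two lines yields the claim. ∎

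If $E\in C^2$ and $\varphi(t)=E(x+t(y-x))$, integration by parts gives

$$R(x,y)=\int_0^1\big(\tfrac12-t\big)\big(\varphi''(t)-\varphi''(\tfrac12)\big)\,dt.$$

Hence $R=0$ for quadratics, and $R(x,y)=o(\|y-x\|^2)$ uniformly on compact convex sets. If $D^2E$ is $M$-Lipschitz, then

$$|R(x,y)|\le\tfrac M{12}\|y-x\|^3.\tag{2.2}$$

A first consequence concerns normalized gradient descent in general norms.

**Corollary 2.2.** *Let $\mathbb R^d$ carry a strictly convex norm, let $E$ be a quadratic and let $E^{\mathrm c}=0$. If a bounded sequence follows the scheme and never hits a critical point, then $x^{k+2}-x^k\to0$, and each accumulation point lies on a two-cycle.*

*Proof.* Here $V=E-\frac\tau2\|\nabla E\|_*$. By (2.1), $V(x^k)$ is non-increasing and $D_k\to0$.

Suppose that a critical point $z$ is an accumulation point. Then $V(x^k)\ge E(z)$ for all $k$. But $|E-E(z)|\le C\|\nabla E\|_*^2$, so $V<E(z)$ at all non-critical points near $z$. This is a contradiction.

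Away from critical points, a step of the scheme is a single-valued continuous map $\Phi$. If $(x^{k-1},x^k)\to(y,x)$ along a subsequence, then $x=\Phi(y)$. Since $D_k\to0$, the point $y$ minimizes $\langle\nabla E(x),\cdot\rangle$ on the $\tau$-ball around $x$. Hence $y=\Phi(x)$, and both claims follow. ∎

### 2.2 Cycles of IFGSM

By [11, Section 5.1], (IFGSM) follows the scheme for the norm $\|\cdot\|_\infty$, with $E^{\mathrm c}$ the indicator function of $K$. Indeed, if $\partial_iE(x^k)$ is positive, then $x_i^{k+1}$ is the smallest admissible value of that coordinate, and if it is negative, the largest. As $x_i^{k-1}$ is also admissible, we obtain

$$V(x)=E(x)+\tfrac12\langle\nabla E(x),T(x)-x\rangle,\qquad D_k=\sum_{i=1}^d|\partial_iE(x^k)|\,|x_i^{k+1}-x_i^{k-1}|.\tag{2.3}$$

The same holds without clipping, that is, for $K=\mathbb R^d$.

**Lemma 2.3.** *On a cycle of period $P$,*

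$$\sum_{k=1}^PD_k=2\sum_{k=1}^PR(x^{k-1},x^k).\tag{2.4}$$

*If $P\ge3$, then both sides are positive, and some coordinate has passages at two times that are distinct modulo $P$.*

*Proof.* Summing (2.1) gives (2.4). If $P\ge3$, some coordinate $i$ has a passage. It has a second one because $\sum_{k=1}^P(x_i^{k+1}-x_i^{k-1})=0$.

Suppose that all $D_k$ vanish. By (2.3), $\partial_iE(x^k)=0$ at every passage of $i$, and so $x_i^{k+1}=x_i^k$ there. At all other times $x_i^{k+1}=x_i^{k-1}$. Once two consecutive values agree, both rules keep the coordinate constant. By periodicity it is then always constant, which contradicts the existence of a passage. ∎

In particular, the period-two theorems of [6, 9] have the following counterpart for the clipped iteration.

**Corollary 2.4.** *If $E$ is a quadratic, then for all $\varepsilon,\tau>0$ every cycle of (IFGSM) has period at most two.*

## 3 High-dimensional inputs

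For general $E$, the modified energy can increase only if the partial derivatives at all passages are small enough for $R$ to dominate. We show that, with high probability, this happens at none of the exponentially many grid points.

We take $\bar x=0$, so that $x$ is the perturbation and $b$ is the preactivation of the clean input.

**Assumption 3.1.** Let $\tau=\varepsilon/n$ and $Q=2n+1$, and let

$$E(x)=f(b+Wx),\qquad Wx=\frac1d\sum_{i=1}^dx_iw_i.$$

1. The function $f$ is $C^3$ near the ball $B=\{z\in\mathbb R^m:|z|\le1+\varepsilon\}$. On $B$ we have $|\nabla f|\ge\gamma$, $\|D^2f\|\le L$ and $\|D^3f\|\le M$, with positive constants $\gamma,L,M$.
2. The $w_i$ are independent random vectors in the unit ball of $\mathbb R^m$. They satisfy $\mathbb P(|\langle w_i,e\rangle|\le t)\le\kappa t$ for all unit vectors $e$ and all $t\ge0$.
3. The vector $b$ is uniformly distributed in the unit ball $B_1$ and is independent of the $w_i$.

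The factor $1/d$ lets the attack change the preactivation by order $\varepsilon$ at every resolution. The $w_i$ need not be centered or identically distributed, so they may be random perturbations of given weights.

**Theorem 3.2.** *Under Assumption 3.1, let $\lambda=\kappa(L+M\tau)\tau/\gamma$, and let $\alpha\in(0,1]$ satisfy $40\lambda Q^\alpha\le1$. With probability at least*

$$1-(1+\varepsilon)^mQ^{(1-\alpha)m}\,d^{-\alpha},$$

*every orbit in $\Gamma$ satisfies*

$$V(x^k)\le V(x^{k-1})-\frac{L\tau^2}{12d^3}\qquad\text{whenever }x^{k+1}\ne x^{k-1}.\tag{3.1}$$

*On this event, $x^{k+2}=x^k$ for all $k\ge Cd^3$, where $C$ depends only on $f$, $L$, $\varepsilon$ and $\tau$.*

Since $Q\le3\varepsilon/\tau$, the hypothesis holds for any $\alpha<1$ once $\tau$ is below a threshold independent of $d$. If $\varepsilon$ is small, it holds for $\alpha=1$ and all $n$.

*Proof.* By (2.3), $|V|\le\sup_B|f|+\frac\tau2\sup_B|\nabla f|$. So the last assertion follows from (3.1).

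**Step 1: A change of variables.** For $z\in B$ put

$$A_i(z)=\frac\kappa\gamma|\langle w_i,\nabla f(z)\rangle|,\qquad\xi_i(z)=-\varepsilon\operatorname{sign}\langle w_i,\nabla f(z)\rangle.$$

For deterministic $z$, the $A_i(z)$ are independent and $\mathbb P(A_i(z)\le t)\le t$. They thus stochastically dominate independent uniform variables on $[0,1]$. For every index set $J$ this gives

$$\mathbb P\Big(\sum_{i\in J}A_i(z)\le t\Big)\le\frac{t^{|J|}}{|J|!}.\tag{3.2}$$

The points $z$ that we need depend on $W$. We remove this dependence as in the Kac–Rice formula. Let $\mathcal A_\iota(z)$ be finitely many events determined by $(z,W)$, and let $\zeta_\iota$ be functions of $W$ with $|\zeta_\iota|\le\varepsilon$. Conditioning on $W$, substituting $z=b+\zeta_\iota$ and applying Fubini's theorem gives

$$\sum_\iota\mathbb P\big(\mathcal A_\iota(b+\zeta_\iota)\big)\le\frac1{|B_1|}\int_B\sum_\iota\mathbb P(\mathcal A_\iota(z))\,dz\le(1+\varepsilon)^m\sup_{z\in B}\sum_\iota\mathbb P(\mathcal A_\iota(z)).\tag{3.3}$$

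In particular, almost surely no partial derivative of $E$ vanishes on $\Gamma$. We assume this from now on.

**Step 2: The structure of a violation.** Suppose that (3.1) fails for $y\in\Gamma$, $x=T(y)$ and $x^+=T(x)\ne y$. Let $S$ be the set of indices $i$ for which $y_i,x_i,x_i^+$ are not all equal. Put

$$r=|S|,\qquad z=b+Wx,\qquad a_i=|\langle w_i,\nabla f(z)\rangle|=d\,|\partial_iE(x)|.$$

We have $|W(x-y)|\le\tau r/d$. Applying (2.2) to $f$ gives $|R(y,x)|\le M(\tau r/d)^3/12$. On the grid, each passage satisfies $|x_i^+-y_i|\ge\tau$. Hence (2.1) and (2.3) imply

$$\sum_{i:\,x_i^+\ne y_i}a_i\le\frac{M\tau^2r^3+L\tau}{6d^2}.$$

This sum has at least one term. Each of the at most $r-1$ remaining indices in $S$ satisfies $x_i^+=y_i\ne x_i$. For such an index, $\partial_iE$ has opposite signs at $y$ and $x$, so $a_i\le L\tau r/d$. Finally, the coordinates outside $S$ are held at the boundary by the clipping. Using $r\le d$, we obtain

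$$\text{(a)}\ \sum_{i\in S}A_i(z)\le\frac{\lambda r^2}d,\qquad\text{(b)}\ \min_{i\in S}A_i(z)\le\frac{\lambda r^3}{6d^2},\qquad\text{(c)}\ x_j=\xi_j(z)\ \text{ for }j\notin S.$$

Let $p_r$ be the probability that a violation with $|S|=r$ exists. We bound it in two ways.

**Step 3: A bound for small $r$.** We apply (3.3) with shift $Wx$, summing over $S$, the index realizing (b), and $x\in\Gamma$.

For fixed $z$, condition (c) determines the coordinates outside $S$. The sum over these coordinates therefore contributes a factor one. The coordinates in $S$ contribute $Q^r$. By independence and (3.2),

$$p_r\le(1+\varepsilon)^m\binom dr\,r\,Q^r\,\frac{\lambda r^3}{6d^2}\,\frac{(\lambda r^2/d)^{r-1}}{(r-1)!}.$$

We use $r\binom dr\le d^r/(r-1)!$, then $r^{r-1}/(r-1)!\le e^{r-1}$, and finally $r^3e^{2r-2}/6\le20^r$. This gives

$$p_r\le(1+\varepsilon)^m(20\lambda)^r\,\frac{Q^r}d.\tag{3.4}$$

**Step 4: A bound for large $r$.** The factor $Q^r$ can be avoided, because the coordinates in $S$ enter $z$ only through a vector in $\mathbb R^m$.

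Fix a maximal $(\tau r/d)$-separated subset of the ball of radius $\varepsilon r/d$ around the origin. By comparison of volumes, it has at most $(1+2n)^m=Q^m$ points. Choose a point $\zeta$ of this set within distance $\tau r/d$ of $\frac1d\sum_{i\in S}x_iw_i$, and put

$$z'=b+\zeta+\frac1d\sum_{j\notin S}x_jw_j.$$

Then $|z'-b|\le\varepsilon$ and $|z'-z|\le\tau r/d$. From (a) we get $\sum_{i\in S}A_i(z')\le2\lambda r^2/d$. From (c), every $j\notin S$ satisfies $x_j\in\{\pm\varepsilon\}$ and

$$x_j=\xi_j(z')\quad\text{or}\quad A_j(z')\le\lambda r/d.$$

For deterministic $z'$, the probabilities of this last event for the two values of $x_j$ sum to at most $1+\lambda r/d$.

We apply (3.3), summing over $S$, $\zeta$ and $(x_j)_{j\notin S}$. Since $r^r/r!\le e^r$ and $2e^{2+\lambda}\le20$, we find

$$p_r\le(1+\varepsilon)^mQ^m\binom dr\frac{(2\lambda r^2/d)^r}{r!}\,e^{\lambda r}\le(1+\varepsilon)^m(20\lambda)^rQ^m.\tag{3.5}$$

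**Step 5: Summation.** Taking the geometric mean of (3.4) and (3.5) with weights $\alpha$ and $1-\alpha$ gives

$$p_r\le(1+\varepsilon)^mQ^{(1-\alpha)m}d^{-\alpha}(20\lambda Q^\alpha)^r.$$

The last factor is at most $2^{-r}$. Summing over $r\ge1$ proves the theorem. ∎

**Remark 3.3 (Two-cycles do occur).** The conclusion cannot be improved to period one. Let $m\ge2$, let $D^2f$ be positive definite on $B$, and let the $w_i$ be uniform in the unit ball. By the substitution of Step 1, the expected number of fixed points in $\Gamma$ is

$$\frac1{|B_1|}\int_B\mathbb P\big(|z-W\xi(z)|\le1\big)\,dz.$$

By the law of large numbers, $z-W\xi(z)\to\Psi(z):=z+c\varepsilon\nabla f(z)/|\nabla f(z)|$, where $c=\mathbb E|\langle w_1,e\rangle|\in(0,1)$ for any unit vector $e$.

The map $\Psi$ is injective on $\Psi^{-1}(\overline{B_1})$, because $z$ is the unique minimizer of $f$ on the closed ball of radius $c\varepsilon$ around $\Psi(z)$. Its Jacobian is $\prod_j(1+c\varepsilon k_j)>1$, where the $k_j$ are the principal curvatures of the level set of $f$ through $z$.

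The upper limit of the expectation is therefore at most $1/\min_B\det D\Psi<1$. Under the hypothesis of Theorem 3.2, it follows that with probability bounded away from zero for large $d$, *every* orbit in $\Gamma$ ends in a cycle of period exactly two.

## 4 Small step sizes

We now fix $d$ and a deterministic energy $E$ of class $C^2$ near $K$. The step size and the starting point need not fit a grid.

**Definition 4.1.** A point $z\in K$ is *stationary* if $T(z)=z$, a condition that does not depend on $\tau$. Let $I=\{i:|z_i-\bar x_i|<\varepsilon\}$ and $H=(\partial_i\partial_jE(z))_{i,j\in I}$. We call a stationary point $z$ *regular* if

- **(R1)** $\partial_iE(z)\ne0$ for all $i\notin I$,
- **(R2)** $H$ is invertible,
- **(R3)** $(H\nu)_i\ne0$ for all $i\in I$ and all $\nu\in\mathbb Z^I\setminus\{0\}$.

For $I=\emptyset$, the last two conditions are void.

**Theorem 4.2.** *Assume that all stationary points are regular. Then there are $\tau_0,C>0$ such that for $\tau\le\tau_0$ every orbit satisfies $x^{k+2}=x^k$ for all $k\ge C/\tau$. The final cycle lies within distance $C\tau$ of a stationary point.*

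*Proof.* Distances are measured in $\|\cdot\|_\infty$. All constants and $o(\cdot)$ terms are uniform over orbits. Let $Z$ be the set of stationary points, and let $L$ be a Lipschitz constant of $\nabla E$ on $K$.

**Step 1: An error bound.** The continuous function $\sigma(x)=\|x-\operatorname{Clip}_K(x-\nabla E(x))\|_\infty$ vanishes exactly on $Z$. By (R1), near $z\in Z$ it is the norm of the vector

$$\big((\partial_iE(x))_{i\in I},\ (x_i-z_i)_{i\notin I}\big).$$

By (R2), the derivative of this vector with respect to $x$ is invertible at $z$. Hence $Z$ is finite, and by compactness $\sigma\ge c\operatorname{dist}(\cdot,Z)$ on $K$ for some $c>0$.

**Step 2: Far and near times.** Put $\rho_k=\operatorname{dist}(x^k,Z)$ and $\Lambda=(L+1)/c$. Call $k\ge1$ *far* if $\rho_k>\Lambda\tau$, and *near* otherwise. By (1.1), an orbit visits at most $N_0=|Z|(6\Lambda+3)^d$ distinct points at near times.

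At a far time, Step 1 provides an index $i$ with $|\partial_iE(x^k)|\ge c\rho_k>L\tau$ and with room for a full step in the descent direction. Then $\partial_iE(x^{k-1})$ has the same sign, so $|x_i^{k+1}-x_i^{k-1}|\ge\tau$. Thus

$$D_k\ge c\tau\rho_k\ge\tau^2\qquad\text{for far }k.\tag{4.1}$$

We have $R(x^{k-1},x^k)=o(\tau^2)$, and we take $\tau$ so small that its modulus is at most $\tau^2/4$.

**Step 3: The period.** On a cycle, (2.4) gives

$$\sum_{k\text{ far}}\big(D_k-2R(x^{k-1},x^k)\big)+\sum_{k\text{ near}}D_k\le N_0\cdot o(\tau^2).$$

Each far term is at least $\tau^2/2$. For small $\tau$ there are therefore no far times on the cycle, and $D_k=o(\tau^2)$ throughout.

The cycle consequently lies within $\Lambda\tau$ of a single point $z\in Z$. By (R1), its coordinates outside $I$ are monotone and hence constant. Its coordinates in $I$ are never clipped.

Suppose the period is at least three. By Lemma 2.3, some $i\in I$ has passages at two distinct points $x^k$ and $x^l$. By (2.3), $\partial_iE=o(\tau)$ at both points. Moreover, $x^k-x^l=\tau\nu$ with $0\ne\nu\in\mathbb Z^I$ and $\|\nu\|_\infty\le2\Lambda$. Taylor's formula now gives $(H\nu)_i=o(1)$. Only finitely many triples $(z,i,\nu)$ can occur, so this contradicts (R3) for small $\tau$.

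**Step 4: The transient.** Let $\delta_k=\operatorname{dist}(V(x^k),E(Z))$. We claim that

$$\tau\sqrt{\delta_k}\le CD_k\qquad\text{for far }k.\tag{4.2}$$

Outside a fixed neighborhood of $Z$, this follows from (4.1), since $V$ is bounded. Near $z\in Z$, let $a=\max_{i\notin I}|x_i^k-z_i|$, with $a=0$ if there is no such index. Taylor's formula, (2.3) and $\rho_k>\Lambda\tau$ give $\delta_k\le C(a+\rho_k^2)$. By (R1), $\min\{a,\tau\}\le CD_k$. Since $\tau\sqrt a\le C(\min\{a,\tau\}+\tau^2)$, the claim follows from (4.1).

As in Łojasiewicz's argument, consider

$$\psi(v)=\int_0^v\operatorname{dist}(s,E(Z))^{-1/2}\,ds.$$

This function is increasing and locally $\frac12$-Hölder. At a far time, $V$ drops by some $\Delta\ge D_k/4$. By (4.1) and (4.2), $\psi\circ V$ then drops by at least $\Delta/\sqrt{\delta_k+\Delta}\ge c'\tau$. At a near time, $V$ grows by at most $\tau^2/4$, so $\psi\circ V$ grows by at most $C\tau$.

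If $x^0,\dots,x^N$ are distinct, it follows that $c'\tau(N-N_0)-C\tau N_0$ is bounded above by the oscillation of $\psi\circ V$. Hence $N\le C/\tau$, and Step 3 completes the proof. ∎

Regularity holds for almost every first layer, whatever the remaining layers are.

**Proposition 4.3.** *Fix $K$ and $f\in C^2(\mathbb R^m)$. For Lebesgue almost every $(W,b)\in\mathbb R^{m\times d}\times\mathbb R^m$, every stationary point $x$ of $E=f(W\,\cdot+b)$ with $\nabla f(Wx+b)\ne0$ is regular.*

*Proof.* Fix a face of $K$, that is, a set $I$ and boundary values $x_j$ for $j\notin I$. Denote the columns of $W$ by $w_i$, and let

$$\mathcal N=\{(y,x_I,W):\ \nabla f(y)\ne0,\ \langle w_i,\nabla f(y)\rangle=0\text{ for all }i\in I\}.$$

This is a $C^1$ vector bundle over the variables $(y,x_I)$, of total dimension $md+m$. The map $\pi(y,x_I,W)=(W,y-Wx)$ is a $C^1$ map between manifolds of equal dimension. It therefore sends null sets to null sets, and by Sard's theorem its critical values form a null set.

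Each stationary point in question that lies in the relative interior of the face gives a point of $\pi^{-1}(W,b)$. So it suffices to show that (R1)–(R3) hold at almost every non-critical point of $\pi$.

A tangent vector in the kernel of $d\pi$ satisfies $\dot W=0$, $\dot y=W_I\dot x_I$ and $W_I^\top D^2f(y)\dot y=0$. Since $H=W_I^\top D^2f(y)W_I$, condition (R2) holds exactly at the non-critical points.

In each fibre, (R1) fails only on finitely many hyperplanes.

For (R3), let $I\ne\emptyset$. If the quadratic form $D^2f(y)$ vanishes on $\nabla f(y)^\perp$, then $H=0$ and the whole fibre is critical. Otherwise, choose $w\perp\nabla f(y)$ with $\langle w,D^2f(y)w\rangle\ne0$. For $w_j=t_jw$ we get

$$(H\nu)_i=t_i\Big(\sum_{j\in I}\nu_jt_j\Big)\langle w,D^2f(y)w\rangle.$$

So for each of the countably many pairs $(i,\nu)$, the quantity $(H\nu)_i$ is a nonzero polynomial on the fibre, and its zero set is null. Fubini's theorem completes the proof. ∎

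## 5 Longer cycles

We first show that neither the randomness in Theorem 3.2 nor condition (R3) can be replaced by convexity or by closeness to a quadratic.

**Example 5.1 (A binary counter).** Let $d=2(\ell+1)$ and $\bar x=0$, and write $x=(u_0,\dots,u_\ell,v_0,\dots,v_\ell)$. For $\eta>0$ put

$$E(x)=\tfrac12|x|^2-\eta\sum_{i=0}^\ell\big(v_i\,q_i(u)+u_iv_0v_i\big),$$

where

$$q_0(u)=u_0^2,\qquad q_i(u)=u_i\Big((2i-3)u_0-2\sum_{j=1}^{i-1}u_j\Big)\quad(i\ge1).$$

Let $s\in\{\pm1\}^{\ell+1}$ with $s_0=1$. Then

$$\nabla E(\tau s,0)=(\tau s,-\eta\tau^2q(s)),\qquad\nabla E(0,\tau s)=(-\eta\tau^2s,\tau s).$$

For every $\tau\le\varepsilon$, the iteration therefore runs through

$$(\tau s,0)\mapsto(0,\tau s')\mapsto(\tau s',0),\qquad s'=\operatorname{sign}q(s).$$

Here $s_0'=1$. For $i\ge1$ we have $s_i'=-s_i$ if $s_1=\dots=s_{i-1}=1$, and $s_i'=s_i$ otherwise. Thus $s\mapsto s'$ increments an $\ell$-digit binary counter, and the cycle has period $2^{\ell+1}=2^{d/2}$.

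For small $\eta$, the energy is strongly convex on $K$. Its only stationary point is the origin, which satisfies (R1) and (R2). If $\tau\le\varepsilon/2$, we can also recenter the box at a point of the cycle, so that the clean input itself has this period.

We now determine the energies for which long cycles are excluded at all step sizes. We call a cycle *strict* if no partial derivative vanishes at any of its points.

**Theorem 5.2.** *Let $E\in C^4(\mathbb R^d)$.*

*(i) The following are equivalent for sign descent without clipping.*

- *For every quadratic $q$ and every $\tau>0$, all strict cycles of $E+q$ have period at most two.*
- *There are functions $f_{ij},g_{ij},h_i$ of one variable such that*
$$E(x)=\sum_{i<j}\big(f_{ij}(x_i+x_j)+g_{ij}(x_i-x_j)\big)+\sum_ih_i(x_i),\qquad f_{ij},g_{ij},h_i\in C^4(\mathbb R).\tag{5.1}$$

*(ii) The following are equivalent for (IFGSM).*

- *For every quadratic $q$, every $\bar x$ and $\varepsilon$, and every $\tau=\varepsilon/n$, all cycles of $E+q$ in $\Gamma$ have period at most two.*
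- *The energy $E$ is a quadratic plus a sum $\sum_ih_i(x_i)$.*

*In both cases, if $E$ is not of the stated form, then some $E+q$ has a strict cycle of period four.*

*Proof.* **Step 1: Sufficiency.** The error $R$ is linear in the energy and vanishes for quadratics. For a summand $\varphi(\langle a,x\rangle)$, it is an antisymmetric function of $\langle a,x\rangle$ and $\langle a,y\rangle$.

Suppose that all increments of $\langle a,x^k\rangle$ lie in $\{0,\pm\theta\}$ for a fixed $\theta$. Along a cycle, this sequence is then a closed walk on a path graph, and it crosses each edge equally often in both directions. So the summand contributes zero to the right-hand side of (2.4).

This applies to $a=e_i$ with $\theta=\tau$ in both settings. On strict cycles without clipping it also applies to $a=e_i\pm e_j$, with $\theta=2\tau$. Lemma 2.3 then gives period at most two.

**Step 2: A four-cycle without clipping.** For necessity we may assume $d\ge2$. Write $x=(x_1,x_2,y)$ and $F=\partial_1\partial_2E$. We work around an arbitrary point, which we translate to the origin. For $s\in\{\pm1\}^{d-2}$ let

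$$P_0=(\tau,0,\tau s),\quad P_1=(0,\tau,0),\quad P_2=(-\tau,0,\tau s),\quad P_3=(0,-\tau,0).$$

Let $m_1$ and $m_2$ be the means of $F$ over the segments $[P_2,P_0]$ and $[P_3,P_1]$. Consider

$$G=E+\tfrac N2\big(x_1^2+x_2^2+|y-\tfrac\tau2s|^2\big)-\tfrac{m_1+m_2}2\,x_1x_2+b_1x_1+b_2x_2.$$

Then

$$\partial_2G(P_2)-\partial_2G(P_0)=\partial_1G(P_1)-\partial_1G(P_3)=\tau(m_2-m_1),$$

and these four derivatives do not depend on $N$. If $m_1<m_2$, choose $b_1,b_2$ such that

$$\partial_2G(P_0)<0<\partial_2G(P_2),\qquad\partial_1G(P_3)<0<\partial_1G(P_1).$$

For large $N$, all other partial derivatives at the four points have the sign of their $N$-term. So $P_0\to P_1\to P_2\to P_3\to P_0$ is a strict cycle. If $m_1>m_2$, the opposite signs give the reversed cycle. Either cycle is also a grid cycle of (IFGSM) for $\bar x=P_0$ and $\varepsilon=2\tau$.

**Step 3: Necessity in (i).** If there are no strict four-cycles, then $m_1=m_2$ for all base points, all $\tau$ and all $s$.

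Expanding to first order in $\tau$ gives $\langle\nabla_yF,s\rangle=0$ for all $s$, so $F$ does not depend on $y$. Expanding to second order gives $\partial_1^2F=\partial_2^2F$. By d'Alembert's formula,

$$F=f_{12}''(x_1+x_2)-g_{12}''(x_1-x_2)$$

for suitable $f_{12},g_{12}$. The same holds for every pair of indices. After subtracting these ridge functions from $E$, all mixed second derivatives vanish. This proves (5.1).

**Step 4: Necessity in (ii).** Assume that there are no strict four-cycles on grids. By Steps 2 and 3, $F$ depends only on $(x_1,x_2)$. We must show that it is constant.

Suppose it is not. After a translation, and after exchanging and reflecting the first two coordinates if necessary, we may assume

$$c:=\partial_2F(0)<0,\qquad a:=\partial_1F(0)\le0.$$

Take $K=[-\tau,\tau]\times[0,2\tau]^{d-1}$ and

$$P_0=-\tau e_1,\qquad P_1=\tau e_2,\qquad P_2=\tau e_1,\qquad P_3=0.$$

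Put

$$G=E+\tfrac N2(x_1^2+x_2^2)+N\sum_{j\ge3}x_j-\big(F(0)+\tfrac{c\tau}4\big)x_1x_2+b_1x_1+b_2x_2.$$

Up to $o(\tau)$, the means of $\partial_1\partial_2G$ over $[P_3,P_1]$, $[P_0,P_3]$ and $[P_0,P_2]$ are, respectively,

$$\frac{c\tau}4<0,\qquad-\frac{a\tau}2-\frac{c\tau}4>0,\qquad-\frac{c\tau}4>0.$$

For small $\tau$ we can therefore choose $b_1,b_2$, independently of $N$, such that

$$\partial_1G(P_1)<0<\partial_1G(P_3),\qquad\partial_2G(P_0)<0<\min\{\partial_2G(P_2),\partial_2G(P_3)\}.$$

For large $N$ we obtain the strict cycle $P_0\to P_1\to P_2\to P_3\to P_0$, in which the second coordinate is clipped during the last two steps. This is a contradiction. Hence all mixed second derivatives of $E$ are constant, which is the claim. ∎

## 6 Conclusion and outlook

The semi-implicit scheme of [11] also describes the attack at a fixed step size. Its modified energy decreases up to a quadrature error, and any cycle of period greater than two must be sustained by that error. For typical smooth networks the error is too small, both when the step size is small and when the input dimension is large. In these regimes, the test $x^{k+2}=x^k$ suffices as a stopping rule: it is eventually met, and afterwards the attack visits no new points.

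Our results do not cover ReLU networks, where $R$ can be of order $\tau$ across a kink. Theorem 3.2 is intended for a first layer of fixed width, and we do not know whether a comparable statement holds when the width grows in proportion to $d$. We also do not claim that the failure probability or the bound of $O(d^3)$ steps is optimal.
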